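\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of Cooperative Mesh Stability\\ in Linearized, Delay-Free Vehicular Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the gain conditions of Qiu, Liu, Wang, Yu and Baldi for mesh stability, that is, for string stability of a platoon both along and across its direction of travel. The setting is their linearized predecessor-follower model, with positive gains and without delays or lags. For longitudinal control, their main theorem on non-identical gains is proved by solving the control law once for the predecessor's acceleration and once for the vehicle's own. The two expressions link consecutive spacing errors with no intermediate transfer function. For lateral control with identical gains, the errors inherit the recursion of the control inputs, which replaces four transfer function calculations by one substitution. Both results keep their original gain conditions, and the errors converge whenever the leader's inputs tend to zero. The last step remains the standard comparison of squared moduli. Examples that can be checked by hand show that the accompanying claims on actuation lags and communication delays do not hold as printed.
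\end{abstract}

\begin{IEEEkeywords}
Vehicular platoons, mesh stability, string stability, non-identical control, cooperative control.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{platoon} of automated vehicles is string stable if tracking errors do not grow on their way from the front to the rear. The many ways of making this precise are surveyed in \cite{Feng}, and the counterpart for formations in more than one dimension is called mesh stability \cite{Pant}. The property is hard to obtain when each vehicle must keep a constant distance from its predecessor. Identical linear controllers that use only this distance amplify some disturbances \cite{Seiler}, and the obstruction persists for a broad class of vehicle-to-vehicle (V2V) communication schemes \cite{Farnam}.

One remedy is to let the desired distance depend on velocity, as in time-headway control \cite{Ma}. Another, due to Khatir and Davison \cite{Khatir}, is to let the gains depend on the vehicle. Qiu, Liu, Wang, Yu and Baldi \cite{Qiu} combined non-identical gains with V2V feedforward. Their main theorem \cite[Theorem~1]{Qiu} gives inequalities on the gains under which no vehicle amplifies the longitudinal errors of its predecessor. A lateral companion with identical gains \cite[Theorem~3]{Qiu} completes their mesh stability result. A different formulation of lateral string stability is studied in \cite{Li}.

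The only earlier proofs of these two theorems known to us are those in \cite{Qiu}. They first compute transfer functions involving the velocities and control inputs, and then multiply and divide them to obtain the map between consecutive errors. In this work, we show that this stage can be removed. For the same linearized, delay-free model, the contributions are:
\begin{itemize}
\item The longitudinal theorem is proved, for all gains that it admits, from two rearrangements of the control law. They replace the two transfer functions and the three-factor product in \cite[(14), (19), (20)]{Qiu}. The hypotheses then apply directly, without the intermediate inequalities \cite[(21), (22)]{Qiu};
\item The lateral theorem is proved from a single recursion for the angular velocities. The four transfer functions in \cite[(43), (46)]{Qiu} are not needed, and no matrix is inverted.
\end{itemize}

The original proofs are already elementary, and the saving lies in the derivation of the error recursions. The final comparison of coefficients is in substance that of \cite{Qiu}, and is common in the field \cite{Ma,Bahavarnia}. Eliminating the accelerations between consecutive vehicles is classical for identical gains, see e.g. \cite{Swaroop}. Here it is arranged so that non-identical gains cost only a scalar factor.

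Section~\ref{sec:model} recalls the model. Sections~\ref{sec:long} and~\ref{sec:lat} contain the longitudinal and lateral proofs. Section~\ref{sec:num} gives numerical examples, including counterexamples to the robustness claims of \cite{Qiu}, and Section~\ref{sec:end} concludes.

{\bf Notations}: We write $\hat x(s)$ for the Laplace transform of $x(t)$ and $j$ for the imaginary unit. Without a subscript, $\omega$ is a real frequency. For a stable proper transfer function, $\|G\|_\infty=\sup_\omega|G(j\omega)|$.

\section{Model formulation and preliminaries}\label{sec:model}
The platoon of \cite{Qiu} has a leader, with index $0$, and followers $i=1,\dots,n$. Vehicle $i$ is a unicycle with speed $v_i$, whose inputs are the acceleration $a_i$ and the angular velocity $\omega_i$. It sees its predecessor at distance $R_i$, with bearing $\phi_i$ and relative orientation $\theta_i$. The leader's inputs $a_0$, $\omega_0$ are locally integrable external signals.

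\subsection{Error definitions}
Let $R^*>0$, $v^*>0$, $\phi^*$, $\theta^*$ be the desired values, and put $\kappa=v^*/R^*$. The longitudinal errors are $e_{i,1}=R_i-R^*$ and $e_{i,2}=v_{i-1}-v_i$. The lateral errors are $e_{i,3}=\phi_i-\phi^*$ and $e_{i,4}=\theta_i-\theta^*$. In these variables, the linearized model \cite[(3)]{Qiu} consists of two independent systems:
\begin{align}
\dot e_{i,1}&=e_{i,2}, & \dot e_{i,2}&=a_{i-1}-a_i, \label{eq:long}\\
\dot e_{i,3}&=\kappa e_{i,4}-\omega_i, & \dot e_{i,4}&=\omega_{i-1}-\omega_i. \label{eq:lat}
\end{align}

\subsection{Longitudinal and lateral string stability definitions}
\begin{definition}\label{def:sfss}
\cite{Feng,Qiu} The platoon is longitudinally \emph{strong frequency-domain string stable} (SFSS) if there are stable proper transfer functions $G_{i-1,i}$ such that, for zero initial errors,
\begin{equation}\label{eq:sfss}
\hat e_{i,k}=G_{i-1,i}\,\hat e_{i-1,k},\qquad \|G_{i-1,i}\|_\infty\le1,
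\end{equation}
for $i=2,\dots,n$ and $k=1,2$. It is laterally SFSS if the same holds for $k=3,4$, and \emph{mesh stable} if it has both properties.
\end{definition}

Two standard facts will be used. First, if a second-order linear system has a characteristic polynomial with positive coefficients, then it is asymptotically stable, and its state tends to zero whenever its input does. Second, a real quadratic $p(s)=p_2s^2+p_1s+p_0$ satisfies
\begin{equation}\label{eq:mod}
|p(j\omega)|^2=p_2^2\,\omega^4+(p_1^2-2p_0p_2)\,\omega^2+p_0^2.
\end{equation}
Hence $|p(j\omega)|\le|q(j\omega)|$ for all $\omega$ if each of the three numbers
\begin{equation}\label{eq:three}
|p_2|,\qquad |p_0|,\qquad p_1^2-2p_0p_2
\end{equation}
is at most the corresponding number for the real quadratic $q$.

\section{Longitudinal control}\label{sec:long}
The cooperative longitudinal controller is
\begin{equation}\label{eq:ctrl}
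a_i=\alpha_ie_{i,1}+\beta_ie_{i,2}+\gamma_ia_{i-1}.
\end{equation}
The following is \cite[Theorem~1]{Qiu}. Its gain conditions involve the ratio
\begin{equation*}
r_i=\frac{1-\gamma_{i-1}}{1-\gamma_i},\qquad i=2,\dots,n,
\end{equation*}
so, here as there, they presuppose $\gamma_i\ne1$ for these $i$.

\begin{theorem}\label{thm:long}
[Longitudinal stability and string stability] Let all gains in \eqref{eq:ctrl} be positive. If $a_0(t)\to0$, then the errors in \eqref{eq:long} tend to zero from every initial state. The platoon is longitudinally SFSS if the gains also satisfy, for $i=2,\dots,n$,
\begin{equation}\label{eq:cond}
\left\{\begin{aligned}
&\gamma_i\le\frac1{\gamma_{i-1}},\qquad \gamma_i+\frac1{\gamma_{i-1}}\ge2,\\
&\alpha_{i-1}\le r_i\alpha_i,\\
&\beta_{i-1}^2-2\alpha_{i-1}\gamma_{i-1}\le r_i^2(\beta_i^2-2\alpha_i).
\end{aligned}\right.
\end{equation}
\end{theorem}

\begin{IEEEproof}
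Write $x_i=e_{i,1}$, so that $\dot x_i=e_{i,2}$ and $\ddot x_i=a_{i-1}-a_i$. Use the last relation to remove either $a_i$ or $a_{i-1}$ from \eqref{eq:ctrl}:
\begin{align}
(1-\gamma_i)\,a_{i-1}&=\ddot x_i+\beta_i\dot x_i+\alpha_ix_i,\label{eq:front}\\
(1-\gamma_i)\,a_i&=\gamma_i\ddot x_i+\beta_i\dot x_i+\alpha_ix_i.\label{eq:rear}
\end{align}
If $a_{i-1}\to0$, then $x_i,\dot x_i\to0$ by \eqref{eq:front}, and so $a_i\to0$ by \eqref{eq:ctrl}. Convergence follows by induction.

Equation \eqref{eq:front} for vehicle $i$ and equation \eqref{eq:rear} for vehicle $i-1$ describe the same acceleration $a_{i-1}$. Thus, for zero initial errors,
\begin{equation}\label{eq:rec}
\underbrace{r_i(s^2\!+\!\beta_is\!+\!\alpha_i)}_{q(s)}\hat x_i
=\underbrace{(\gamma_{i-1}s^2\!+\!\beta_{i-1}s\!+\!\alpha_{i-1})}_{p(s)}\hat x_{i-1}.
\end{equation}
Multiplication by $s$ gives the same relation for the velocity errors. The first line of \eqref{eq:cond} says $|1-\gamma_i|\le(1-\gamma_{i-1})/\gamma_{i-1}$, whence $0<\gamma_{i-1}\le|r_i|$. The three lines of \eqref{eq:cond} therefore bound, in order, the three numbers \eqref{eq:three} of $p$ by those of $q$. Since $\alpha_i,\beta_i>0$, the function $G_{i-1,i}=p/q$ is stable, and $\|G_{i-1,i}\|_\infty\le1$.
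\end{IEEEproof}

\begin{remark}
[Leader's input] Convergence in \cite{Qiu} refers to the unforced error dynamics, which is the case $a_0\equiv0$ above. Some assumption on $a_0$ is unavoidable: by \eqref{eq:front}, a constant $a_0$ leaves the first follower with the spacing error $(1-\gamma_1)a_0/\alpha_1$.
\end{remark}

\begin{remark}\label{rem:nec}
[Necessity of the comparison] Suppose that $|p(j\omega)|\le|q(j\omega)|$ for all $\omega$. Letting $\omega\to\infty$ and $\omega\to0$ in \eqref{eq:mod} shows that the first two numbers in \eqref{eq:three} must be ordered. If $|p_0|=|q_0|$, then cancelling the constant terms, dividing by $\omega^2$ and letting $\omega\to0$ orders the third as well. The comparison thus loses nothing when $G_{i-1,i}(0)=1$.
\end{remark}

\section{Lateral control}\label{sec:lat}
The cooperative lateral controller has the same gains for all vehicles:
\begin{equation}\label{eq:latctrl}
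\omega_i=k_3e_{i,3}+k_4e_{i,4}+\mu\omega_{i-1}.
\end{equation}
The following is \cite[Theorem~3]{Qiu}.

\begin{theorem}\label{thm:lat}
[Lateral stability and string stability] Let $k_3,k_4,\mu>0$. Then the system \eqref{eq:lat}, \eqref{eq:latctrl} is asymptotically stable, and its errors tend to zero whenever $\omega_0(t)\to0$. The platoon is laterally SFSS if the gains also satisfy
\begin{equation}\label{eq:latcond}
\mu\le1,\qquad k_3+2k_4\ge2\kappa(1-\mu).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Vehicle $i$ has input $\omega_{i-1}$ and state matrix
$\left[\begin{smallmatrix}-k_3&\kappa-k_4\\-k_3&-k_4\end{smallmatrix}\right]$,
with characteristic polynomial $q(s)=s^2+(k_3+k_4)s+\kappa k_3$. Stability and convergence follow by induction along the platoon, as before.

For zero initial errors, \eqref{eq:lat} gives
\begin{equation}\label{eq:kin}
\begin{aligned}
s^2\hat e_{i,3}&=\kappa(\hat\omega_{i-1}-\hat\omega_i)-s\hat\omega_i,\\
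s^2\hat e_{i,4}&=s(\hat\omega_{i-1}-\hat\omega_i).
\end{aligned}
\end{equation}
Multiplying the transform of \eqref{eq:latctrl} by $s^2$ and substituting \eqref{eq:kin}, we get
\begin{equation*}
q\,\hat\omega_i=p\,\hat\omega_{i-1},\qquad p(s)=\mu s^2+k_4s+\kappa k_3,
\end{equation*}
for every $i\ge1$. Raising the index by one thus multiplies every term on the right of \eqref{eq:kin} by $p/q$, so $G_{i-1,i}=p/q$ for both errors. The three numbers \eqref{eq:three} of $q$, minus those of $p$, are
\begin{equation*}
1-\mu,\qquad 0,\qquad k_3\bigl(k_3+2k_4-2\kappa(1-\mu)\bigr).
\end{equation*}
They are nonnegative by \eqref{eq:latcond}, so $\|G_{i-1,i}\|_\infty\le1$.
\end{IEEEproof}

Together, the two theorems give mesh stability for positive gains satisfying \eqref{eq:cond} and \eqref{eq:latcond}.

\begin{remark}
[Lateral time headway] With $h=1/\kappa$, the first equation in \eqref{eq:lat} reads $\frac{d}{dt}(he_{i,3})=e_{i,4}-h\omega_i$. This is the equation of a spacing error under a time headway $h$, with $\omega_i$ in the role of the acceleration. Accordingly, $p/q$ is the usual time-headway transfer function \cite[(5)]{Ma} with zero lag and delay. This explains why identical gains suffice in the lateral direction.
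\end{remark}

\section{Numerical validation}\label{sec:num}
The examples below are exact, and the proofs above do not depend on them.

\subsection{Growth of the longitudinal gains}
Take $\alpha_i=\alpha>0$, $\beta_i>0$ and $\gamma_i=\gamma\in(0,1)$. Then $r_i=1$, and Theorem~\ref{thm:long} and Remark~\ref{rem:nec} show that longitudinal SFSS is equivalent to
\begin{equation*}
\beta_i^2\ge\beta_{i-1}^2+2\alpha(1-\gamma),\qquad i=2,\dots,n.
\end{equation*}
The slowest possible growth of $\beta_i$ in this family is therefore of order $\sqrt i$, which quantifies the sublinear growth noted in \cite[Remark~2]{Qiu}.

If $\gamma_i$ may approach $1$, all gains can stay bounded. For $\alpha_i=1$, $\beta_i=2$ and $\gamma_i=i/(i+1)$, we have $r_i=(i+1)/i$. The first two lines of \eqref{eq:cond} hold, and the third becomes $2r_i\le2r_i^2$.

\subsection{Limits of robustness to lags and delays}
Three further statements in the arXiv version of \cite{Qiu} concern lags and delays. We do not reprove them, because each fails as printed.

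\emph{Actuation lag.} According to \cite[Corollary~1]{Qiu}, positive gains ensure convergence for a third-order model with lag $\tau$. The characteristic polynomial of that model is $\tau s^3+(1+\gamma_i)s^2+\beta_is+\alpha_i$. For $\tau=\beta_i=\gamma_i=1$ and $\alpha_i=2$ it equals $(s+2)(s^2+1)$, so the errors need not converge.

\emph{Longitudinal delay.} In \cite{Qiu}, a V2V delay $t_d$ is modeled by multiplying the feedforward gain by $z(s)=(2-t_ds)/(2+t_ds)$. Take $t_d=0.1$, $\alpha_i=\beta_i=1$ and $\gamma_i=1/2$. The hypotheses of \cite[Theorem~2]{Qiu} are the first two lines of \eqref{eq:cond} and two inequalities that here both reduce to $12t_d^2+16t_d-12\le0$. All of them hold. However,
\begin{equation*}
G_{i-1,i}(s)=\frac{z(s)s^2/2+s+1}{s^2+s+1},
\end{equation*}
and $|G_{i-1,i}(j)|=|1+j-z(j)/2|>1$, because $z(j)$ has negative imaginary part. The claimed SFSS fails.

\emph{Lateral delay.} The hypotheses of \cite[Theorem~4]{Qiu} are \eqref{eq:latcond} and
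\begin{equation*}
t_d^2\kappa k_3(\mu+1)+t_dk_4(4\mu-k_3)+2(\mu^2-1)\le0.
\end{equation*}
They hold for $t_d=0.1$, $\kappa=\mu=1$, $k_3=5$ and $k_4=2$, where the left side is $-0.1$. Now $G_{i-1,i}(s)=(z(s)s^2+2s+5)/(s^2+7s+5)$ and $z(20j)=-j$, so
\begin{equation*}
|G_{i-1,i}(20j)|^2=\frac{|5+440j|^2}{|{-395}+140j|^2}=\frac{193625}{175625}>1.
\end{equation*}
Again the claimed SFSS fails.

\section{Conclusions and future work}\label{sec:end}
This article gave shorter proofs of the longitudinal and lateral theorems of \cite{Qiu} for the linearized, delay-free platoon, under the original gain conditions. Longitudinally, the acceleration of a vehicle can be expressed through the gap ahead of it or the gap behind it, and equating the two expressions yields the error recursion. Laterally, the errors follow the recursion of the inputs.

A natural next step is to determine how fast non-identical longitudinal gains must grow in the presence of a fixed actuation lag or communication delay.

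\end{document}
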